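# Is Larger α More Fair? The Paths of α-Fair Allocations and a Threshold at Proportional Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the α-fair allocation of a fixed-route network can move as α ranges over a compact interval $[a,b]\subset(0,\infty)$. Up to a set of users that is negligible in number and in total rate, a continuous curve of positive allocations can be approximated by an α-fair path if and only if it satisfies the first-order optimality inequalities at the values $\alpha\le1$. For $a>1$ there is no restriction, so throughput and Jain's index can approximate any two prescribed continuous curves. The value $\alpha=1$ is also a quantitative threshold. The worst-case relative length of the path with $n$ users is $n^{b/2+o(1)}$ if $b<1$, at most linear in $n$ if $b=1$, and at least exponential if $b>1$. Maximizing throughput or Jain's index over α admits a fully polynomial approximation scheme if $b\le1$, and is NP-hard to approximate within any constant factor if $a>1$. We also characterize the smooth symmetric measures, compatible with scaling and replication, whose derivative at a given α is nonnegative in every network. Jain's index and its power generalizations are never among them.

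## I. Quantifying the Effect of α

An operator raises the fairness parameter of a network from $\alpha=2$ to $\alpha=3$. *What happens to the allocation?*

The usual answer, since the work of Kelly [2] and of Mo and Walrand [3], is that fairness goes up and throughput goes down. Lan, Kao, Chiang and Sabharwal [1] asked what the first half of this answer means. They derived from axioms a family of fairness measures $f_\beta$ that contains Jain's index [4] and entropy. They then showed that, at a fixed allocation, a larger α tilts the utility gradient toward equality. This describes the objective function, but leaves open how its maximizer moves.

The second half of the answer has known exceptions: Tang, Wang and Low [5] found networks whose throughput increases with α. How far can such exceptions go? Does any measure of fairness always improve? Can an operator at least find a good α efficiently?

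We answer these questions for unweighted α-fairness in networks with fixed routes, with α in a compact subinterval of $(0,\infty)$.

The main result describes all α-fair paths, up to a negligible set of users. At values $\alpha\le1$ a path must satisfy one family of inequalities, and nothing else is required. For example, as α goes from 2 to 3, Jain's index can fall from above $0.99$ to below $0.01$ while throughput falls by a factor of 100. In another network the index falls in the same way while throughput rises by a factor of 100.

Proportional fairness also separates two quantitative regimes. Up to $\alpha=1$, every path has polynomial length, and we find the exact exponent below 1. On every interval above 1, the path can be exponentially long, and tuning α is NP-hard even approximately.

The upper bounds come from an entropy that moves monotonically on each side of $\alpha=1$. The constructions come from showing that a network can evaluate a circuit whose input is determined by α.

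Section II gives the model. Section III identifies the measures that do improve with α. Section IV characterizes the paths. Sections V and VI treat their length and the tuning of α. Section VII discusses related work, and Section VIII concludes. All proofs are in the Appendix, and Table I lists the notation.

| Symbol | Meaning |
|---|---|
| $\mathbf x(\alpha)$ | α-fair allocation to $n$ users |
| $T(\cdot)$ | Throughput |
| $f_\beta(\cdot)$ | Fairness measure of [1] |
| $\mathbf w$ | Shares $w_i\propto x_i^{1-\alpha}$ |
| $H(\cdot)$ | Shannon entropy, in nats |
| $\Lambda$ | Relative length of a path |

*Table I. Main notation.*

## II. Model

A *network* has $n$ users and finitely many links. A link $\ell$ is a set of users with a capacity $c_\ell>0$, and every user belongs to some link. An allocation $\mathbf x\ge0$ is feasible if $\sum_{i\in\ell}x_i\le c_\ell$ for every $\ell$.

Let $U_\alpha(x)=(x^{1-\alpha}-1)/(1-\alpha)$, with $U_1(x)=\ln x$. For $\alpha>0$, the α-fair allocation $\mathbf x(\alpha)$ is the unique feasible maximizer of $\sum_iU_\alpha(x_i)$. It is positive, and it is characterized by

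$$\sum_i x_i(\alpha)^{-\alpha}\big(v_i-x_i(\alpha)\big)\le0\quad\text{for all feasible }\mathbf v.\tag{1}$$

We call $\alpha\mapsto\mathbf x(\alpha)$ the *path* of the network. Throughout, $0<a<b<\infty$.

Throughput is $T(\mathbf x)=\sum_ix_i$. For real $\beta\ne0,1$, the measures of [1] are

$$f_\beta(\mathbf x)=\operatorname{sign}(1-\beta)\Big[\sum_i (x_i/T)^{1-\beta}\Big]^{1/\beta},$$

and $f_0(\mathbf x)=\exp H(\mathbf x/T)$. Larger values mean greater fairness. Jain's index is $f_{-1}/n$.

## III. Properties of α-Fair Paths

If link prices support $\mathbf x(\alpha)$, user $i$ pays $x_i^{-\alpha}$ per unit of rate. Its share of all payments is therefore

$$w_i=x_i^{1-\alpha}\Big/\sum_jx_j^{1-\alpha}.$$

**Theorem 1.** *(Entropy law.)* In every network, the entropy of the shares $\mathbf w$ along the path is nondecreasing for $\alpha\in(0,1]$ and nonincreasing for $\alpha\in[1,\infty)$.

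Holding the exponent fixed turns this entropy into a measure of the allocation alone:

$$G_\alpha(\mathbf x)=\frac{H(\mathbf w)-\ln n}{(1-\alpha)^2}.$$

Its limit $G_1$ is minus one half of the variance of the log rates.

**Definition 1.** A *smooth measure* is a function $f$ on positive vectors of every length that is continuously differentiable, symmetric and homogeneous of degree zero. We also require that replacing each of $n$ users by $M$ copies multiplies $f$ by a positive constant depending only on $n$ and $M$. The measure *rises at* α if $f(\mathbf x(\cdot))$ has a nonnegative derivative at α in every network whose path is differentiable there.

Each $f_\beta$ and each $G_\alpha$ is a smooth measure.

**Theorem 2.** *(Uniqueness of the improving direction.)* A smooth measure $f$ rises at α if and only if $\nabla f(\mathbf x)$ is a nonnegative multiple of $\nabla G_\alpha(\mathbf x)$ at every positive $\mathbf x$.

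Thus, among smooth measures, "larger α is more fair" has exactly one local meaning. That meaning changes with α, and it is not given by any $f_\beta$.

**Corollary 1.** *(Every $f_\beta$ can fall at every α.)* For every $\alpha>0$ and $\beta\ne1$, there is a network in which $f_\beta(\mathbf x(\cdot))$ has a negative derivative at α.

**Corollary 2.** *(No measure serves two values of α.)* A smooth measure that rises at two different values of α is constant for each $n$.

## IV. The Family of α-Fair Paths

### A. Characterizing the Paths

We describe a large network by the rates of finitely many classes of users.

**Definition 2.** Let $\mathbf y:[a,b]\to(0,\infty)^m$ be continuous. A network *ε-traces* $\mathbf y$ if it contains $m$ disjoint classes of a common size $S$ such that, for all $\alpha\in[a,b]$:

- every user in class $i$ has rate within ε of $y_i(\alpha)$;
- the remaining users have total rate at most $\varepsilon S$.

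The curve is *weakly attainable* if it is ε-traced by some network for every $\varepsilon>0$. It is *attainable* if these networks can also be chosen with at most $\varepsilon S$ remaining users.

**Theorem 3.** *(Characterization of paths.)* Let $\mathbf y:[a,b]\to(0,\infty)^m$ be continuous.

1. The curve $\mathbf y$ is weakly attainable.
2. It is attainable if and only if

$$\sum_{i=1}^m y_i(\alpha)^{-\alpha}\big(y_i(\alpha')-y_i(\alpha)\big)\le0\quad\text{for all }\alpha,\alpha'\in[a,b]\text{ with }\alpha\le1.\tag{2}$$

In particular, every such curve is attainable when $a>1$. In both parts, the networks can be chosen so that each remaining user has rate at most ε.

### B. Engineering Implications

Condition (2) says that, for $\alpha\le1$, the point $\mathbf y(\alpha)$ is α-fair within the convex hull of the curve. On an interval inside $(0,1]$, for instance, the classes cannot all gain or all lose. Above 1, a vanishing fraction of very poor users can dictate the rates of everyone else.

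**Corollary 3.** *(Every tradeoff curve occurs.)* Let $\tau:[a,b]\to(0,\infty)$ and $J:[a,b]\to(0,1]$ be continuous, and let $\varepsilon>0$. If $a>1$, some network has throughput within ε of $\tau(\alpha)$ and Jain's index within ε of $J(\alpha)$ for all $\alpha\in[a,b]$. For arbitrary $a>0$, the same holds after Jain's index is multiplied by a constant that depends on the network but not on α.

Consequently, a plot of Jain's index against throughput, obtained by sweeping α above 1, can have any continuous shape.

## V. Application 1: Measuring the Length of a Path

Theorem 3 places no limit on network size. To see how much a network of a given size can move, define the relative length of its path by

$$\Lambda=\int_a^b\frac{\|\mathbf x'(\alpha)\|_1}{T(\mathbf x(\alpha))}\,d\alpha .$$

The total variation of $\ln T$ is at most Λ, and that of $\mathbf x/T$ in the $\ell_1$ norm is at most $2\Lambda$. Let $\Lambda_n$ be the supremum of Λ over networks with at most $n$ users and arbitrary capacities.

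**Theorem 4.** *(Threshold at proportional fairness.)* Fix $[a,b]$.

1. If $b<1$, then $\Lambda_n=n^{b/2+o(1)}$, and
$$\Lambda_n\le a^{-1}n^{b/2}\sqrt{\ln n\cdot\ln\tfrac1{1-b}}.$$
2. If $b=1$, then $n^{1/2-o(1)}\le\Lambda_n\le8n/a$.
3. If $b>1$, then $\Lambda_n\ge2^{cn}$ for some $c>0$ and all large $n$.

## VI. Application 2: Tuning α

A positive function *swings $k$ times by a factor $A$* if there are points $\alpha_0<\dots<\alpha_k$ at which the ratios of consecutive values are alternately at least $A$ and at most $1/A$.

**Theorem 5.** *(Oscillation.)* Fix $[a,b]$, $A>1$ and $\beta\ne1$. If $b\le1$ and $\beta<1$, then $f_\beta(\mathbf x(\alpha))$ swings by a factor $A$ at most $n^{O(1)}$ times in every network with $n$ users. In every other case, there are networks with at most $n$ users in which $|f_\beta(\mathbf x(\alpha))|$ does so $2^{\Omega(n)}$ times. For throughput, the polynomial bound holds if $b\le1$, and exponential examples exist if $b>1$.

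Given a network with rational capacities, the *tuning problem* is to maximize $T(\mathbf x(\alpha))$, or $f_\beta(\mathbf x(\alpha))$, over $\alpha\in[a,b]$.

**Theorem 6.** *(Complexity of tuning.)* Fix rational $a$, $b$ and $\beta\ne1$.

1. If $b\le1$, the tuning problem has a fully polynomial approximation scheme (FPTAS) for $T$, and for $f_\beta$ with $\beta<1$.
2. If $a>1$, its optimal value is NP-hard to approximate within any constant factor, both for $T$ and for $f_\beta$. The same holds for $f_\beta$ if $b<1$ and $\beta>1$.

| Quantity | $[a,b]\subset(0,1)$ | $[a,b]\subset(1,\infty)$ |
|---|---|---|
| $T$, or $f_\beta$ with $\beta<1$ | Polynomially many swings; FPTAS | Exponentially many; NP-hard |
| $f_\beta$ with $\beta>1$ | Exponentially many; NP-hard | Exponentially many; NP-hard |

*Table II. Worst-case behavior along the path.*

Table II gives an operational meaning to the discontinuity of $f_\beta$ at $\beta=1$ noted in [1]. For $\alpha<1$, the utility barely depends on the poorest users. A measure with $\beta>1$ is dominated by exactly those users.

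## VII. Related Theories of Parametric Optima

The closest earlier work is [5], which analyzes the derivative of throughput in α and gives examples where it is positive. Sediq et al. [6] showed that α-fair allocations need not be optimal for the tradeoff between throughput and Jain's index. Bertsimas, Farias and Trichakis [7] bounded the worst-case losses of efficiency and fairness at a given α.

Li et al. [8] prove an infinitesimal entropy monotonicity for powers of losses in federated learning. The sufficiency half of Theorem 2 is its network counterpart, and our contribution there is the converse. Kim et al. [9] construct small sets of solutions that are nearly optimal in *value* for all power means. Theorem 4 shows that the exact optimizers can nevertheless travel exponentially far.

Theorem 3 is in the spirit of the Sonnenschein–Mantel–Debreu theorem on excess demand [10]. Exponentially complex solution paths are known for support vector machines [11] and the Lasso [12]. Disser and Skutella [13] encoded NP-hard problems in the path of the simplex algorithm.

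Our constructions borrow three ideas: simulating arithmetic gates inside an equilibrium [14], the operations of Łukasiewicz logic [15], and iterating a tent map to produce oscillations [16]. Here the gates must be built from identical users and ordinary capacity constraints, with the utility exponent as the only input.

## VIII. Concluding Remarks

The parameter α does not order network allocations by any measure $f_\beta$. The second parameter introduced in [1] does. Fix β and maximize $\lambda\operatorname{sign}(f_\beta)\ln|f_\beta|+\ln T$. Adding the optimality inequalities for two values of $\lambda\ge0$ shows that raising λ cannot lower $f_\beta$ or raise $T$.

Our constructions are worst cases and use widely spread capacities. They do not describe typical topologies. We have not determined the exponent of $\Lambda_n$ at $b=1$, which lies between $1/2$ and $1$, and we have not treated the endpoints $\alpha=0$ and $\alpha=\infty$.

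## Appendix

### A. Proof of Theorem 1

Expectations, variances and covariances over users are taken under $\mathbf w$. Put $p=1-\alpha$, $\sigma^2=\operatorname{Var}(\ln x)$ and $z_i=d\ln x_i/d\alpha$.

**Lemma 1.** The path is locally Lipschitz. Wherever it is differentiable,

$$\mathbb Ez=0,\qquad \alpha\,\mathbb Ez^2\le-\operatorname{Cov}(z,\ln x)\le\sigma^2/\alpha.\tag{3}$$

*Proof.* Let $\mathbf x=\mathbf x(\alpha)$ and $\mathbf v=\mathbf x(\alpha')$. Adding (1) at α and at $\alpha'$ gives

$$\sum_i(x_i^{-\alpha}-v_i^{-\alpha'})(v_i-x_i)\le0.\tag{4}$$

All rates are at most the largest capacity $c_{\max}$. Hence

$$\alpha'c_{\max}^{-1-\alpha'}\|\mathbf v-\mathbf x\|_2^2\le\sum_i(x_i^{-\alpha'}-v_i^{-\alpha'})(v_i-x_i)\le\sum_i(x_i^{-\alpha'}-x_i^{-\alpha})(v_i-x_i).$$

By Cauchy–Schwarz, the path is continuous. Its coordinates are therefore bounded away from zero on compact intervals, and the same inequality gives the Lipschitz property.

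By (1), the function $\alpha'\mapsto\sum_ix_i^{-\alpha}x_i(\alpha')$ is maximal at α, so $\mathbb Ez=0$. Divide (4) by $(\alpha'-\alpha)^2$ and let $\alpha'\to\alpha$. This gives $\mathbb E[z(\ln x+\alpha z)]\le0$, which is the first inequality in (3). Since $-\operatorname{Cov}(z,\ln x)\le\sigma(\mathbb Ez^2)^{1/2}$, we get $(\mathbb Ez^2)^{1/2}\le\sigma/\alpha$. The second inequality follows. ∎

If $w_i\propto e^{u_i}$, then $dH=-\operatorname{Cov}(u,du)$. Taking $u_i=p\ln x_i$ gives, almost everywhere,

$$H'=p\sigma^2-p^2\operatorname{Cov}(z,\ln x).$$

By (3),

$$H'\ge(1-\alpha)\sigma^2\ge0\quad\text{for }\alpha<1.\tag{5}$$

For $\alpha>1$, (3) gives $H'\le p\sigma^2+p^2\sigma^2/\alpha=p\sigma^2/\alpha\le0$. Since $H$ is locally Lipschitz in α, the theorem follows. ∎

### B. Proof of Theorem 2

Let $\mu=\mathbb E\ln x$, $\pi_i=x_i^{-\alpha}$ and $Z=\sum_ix_i^{1-\alpha}$. For every α, including $\alpha=1$,

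$$\partial G_\alpha/\partial x_i=-\pi_i(\ln x_i-\mu)/Z.\tag{6}$$

The derivative of $G_\alpha$ along a path at α is thus $-\operatorname{Cov}(z,\ln x)\ge0$. This proves sufficiency.

For necessity, suppose the gradient condition fails at $\mathbf x$. Both gradients are orthogonal to $\mathbf x$ by homogeneity. By symmetry, both then vanish at equal allocations. So $\mathbf x$ is not an equal allocation, and $\nabla G_\alpha(\mathbf x)\ne0$. There is therefore a vector $\mathbf d$ with

$$\nabla G_\alpha(\mathbf x)\cdot\mathbf d>0>\nabla f(\mathbf x)\cdot\mathbf d.\tag{7}$$

Subtracting a multiple of $\mathbf x$ from $\mathbf d$, we may assume $\boldsymbol\pi\cdot\mathbf d=0$. Replace $\mathbf d$ by a nearby rational vector, and slightly change one coordinate $x_i$ with $d_i\ne0$ to restore this equality. The strict inequalities (7) persist. After scaling, $\mathbf d$ is integral.

Take $M\ge\max_i|d_i|$ copies of every user, and select $|d_i|$ copies of user $i$. Let $I_+$ and $I_-$ be the selected copies with $d_i>0$ and $d_i<0$, respectively. Both sets are nonempty. For each $k\in I_+$ and $l\in I_-$, create a link $\{k,l\}$ of capacity $x_k+x_l$. Give each unselected copy of $i$ a private link of capacity $x_i$.

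Consider the equation

$$\sum_{k\in I_+}(x_k+\xi)^{-\alpha'}-\sum_{l\in I_-}(x_l-\xi)^{-\alpha'}=0.$$

It holds at $(\xi,\alpha')=(0,\alpha)$. There the left side has a negative derivative in ξ, and its derivative in $\alpha'$ is $Z\,\nabla G_\alpha\cdot\mathbf d>0$. It therefore has a smooth local solution $\xi(\alpha')$ with $\xi'(\alpha)>0$.

Raising the rates in $I_+$ by $\xi(\alpha')$ and lowering those in $I_-$ by the same amount gives the $\alpha'$-fair allocation. Indeed, price link $\{k,l\}$ at the product of the marginal utilities of $k$ and $l$, divided by the common value of the two sums above. All links are saturated, and each selected user's prices add up to its marginal utility.

By symmetry and replication, the derivative of $f$ along this path at α is a positive multiple of $\nabla f(\mathbf x)\cdot\mathbf d<0$. So $f$ does not rise at α. ∎

### C. Proofs of Corollaries 1 and 2

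For Corollary 1, direct differentiation shows that $\partial_if_\beta>\partial_jf_\beta$ whenever $x_i<x_j$. Take $\mathbf x=(e^{2/\alpha},e^{3/\alpha},1,\dots,1)$. As $n\to\infty$ we have $\mu\to0$, so (6) gives

$$Z\partial_1G_\alpha\to-2e^{-2}/\alpha,\qquad Z\partial_2G_\alpha\to-3e^{-3}/\alpha.$$

Thus $\partial_1G_\alpha<\partial_2G_\alpha$ for large $n$, and the condition of Theorem 2 fails.

For Corollary 2, let $\alpha\ne\alpha'$ and $n\ge3$. Take an unequal allocation to $n-1$ users, and append a user whose log rate is its mean μ at α. This leaves that mean unchanged. At a fixed unequal allocation, μ is strictly decreasing in α. So the last coordinate of the nonzero vector $\nabla G_\alpha$ vanishes, while that of $\nabla G_{\alpha'}$ does not.

The two gradients are therefore linearly independent at one point and, by analyticity, on a dense set. Theorem 2 forces $\nabla f=0$ on that set, so $f$ is constant. Replication covers $n\le2$. ∎

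### D. Networks That Evaluate Circuits

A *circuit* has layers $0,\dots,L$. Layer 0 contains an input node with value $t\in[0,1]$. A gate $g$ in layer $j(g)\ge1$ is either a constant $s_g=\kappa_g$, or has value

$$s_g=\min\Big\{\kappa_g,\ \sum_hk_{gh}(1-s_h)\Big\}.\tag{8}$$

Here $\kappa_g\in[0,1]$ is rational, the $k_{gh}$ are nonnegative integers, and $h$ ranges over the two preceding layers. The *width* is the largest size of a layer. The *load* of layer $j$ is

$$Q_j=\max\Big\{1,\ \max_h\sum_{g:\,j(g)=j}k_{gh}\Big\}.$$

We build circuits in *steps*. A step turns the values $v_h$ of the last layer into a new list. Each new entry is a rational constant, a negation $1-v_h$, or a truncated sum $\min\{1,\sum_hk_hv_h\}$, which includes copying. A step takes two layers. The first holds all the values $1-v_h$ and has load 1, and the second holds the new list.

Write $u\oplus v=\min\{1,u+v\}$. Then $(u-v)^+=1-((1-u)\oplus v)$ and $\max\{u,v\}=v\oplus(u-v)^+$. So truncated differences, maxima and minima each take a bounded number of steps.

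**The network.** Choose a rational offset $\theta\in(0,1]$, positive rational scales $r_0=1,r_1,\dots,r_L$, and positive integer multiplicities $N_0,\dots,N_L$. Add two nodes with rates $u_1,u_2$ to layer 0. Give the input node rate $t$, and gate $g$ rate $r_{j(g)}(\theta+s_g)$. Treating all these rates as variables, impose

$$t+u_1\le1,\qquad t+u_2\le1,\qquad s_g\le\kappa_g,\qquad s_g+\sum_hk_{gh}s_h\le\sum_hk_{gh}.\tag{9}$$

The last constraint is omitted for constant gates.

In terms of rates, each constraint has nonnegative rational coefficients and a positive right side. Clear the denominators of the coefficients, and let the integer $M$ bound the results. Replace each node of layer $j$ by a group of $MN_j$ users, arranged in a cycle. For a constraint with coefficients $e_g$, create one link for every way of choosing $e_g$ consecutive users from each group $g$. Its capacity is the right side of the constraint.

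Rotating any one group preserves this network. By uniqueness, the α-fair allocation is constant on each group. It therefore maximizes

$$B_0\big[U_\alpha(t)+U_\alpha(u_1)+U_\alpha(u_2)\big]+\sum_gB_{j(g)}U_\alpha(\theta+s_g),\qquad B_j=N_jr_j^{1-\alpha},$$

subject to (9). Only the ratios of the $N_j$ matter, so we may also specify them as rationals and clear denominators.

Define the increasing function $t^*(\alpha)=1/(1+2^{1/\alpha})$.

**Lemma 2.** Let $\delta\in(0,1]$ and $\eta=\frac14\min\{1,a\delta\}(\theta/2)^b$. Suppose that $\alpha\in[a,b]$ and

$$B_j\le\eta B_{j-1}/Q_j\qquad(1\le j\le L).\tag{10}$$

Then, in the α-fair allocation, every $s_g$ equals the value that the circuit computes from $t$. Moreover, $u_1=u_2=1-t$ and $t^*(\alpha)-\delta\le t\le t^*(\alpha)$.

*Proof.* For a node $h$ in layer $j$, (10) gives $\sum_gk_{gh}B_{j(g)}\le2\eta B_j$.

We use downward induction on the layer. Suppose that all gates after layer $j$ satisfy their defining equations. Feasibility gives $s_h\le1$ for every node. Hence these gates have $s_g\ge0$, and $U_\alpha'(\theta+s_g)\le\theta^{-b}$.

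Suppose a gate $h$ in layer $j$ has slack in all of its own constraints. Raise $s_h$ by a small ξ, and lower each $s_g$ by $k_{gh}\xi$. This preserves (9). Since $\theta+s_h\le2$, the objective increases at rate at least

$$B_j(2^{-b}-2\eta\theta^{-b})>0,$$

a contradiction. This completes the induction.

Clearly $u_1=u_2=1-t$ at the optimum. Let $\psi(t)=t^{-\alpha}-2(1-t)^{-\alpha}$. Lowering $t$ while raising $u_1,u_2$ shows that $\psi(t)\ge0$. Raising $t$, while lowering $u_1,u_2$ and the gates that read $t$, shows that $\psi(t)\le2\eta\theta^{-b}\le a\delta$. Finally, $\psi(t^*(\alpha))=0$ and $\psi'\le-a$, which gives the bounds on $t$. ∎

### E. Proof of Theorem 3

**Necessity of (2).** Apply (1) with $\mathbf v=\mathbf x(\alpha')$ and divide by $S$. For $\alpha\le1$ we have $x^{1-\alpha}\le1+x$. The remaining users therefore contribute at least

$$-\frac1S\sum_{\text{remaining}}x_i^{1-\alpha}\ge-2\varepsilon.$$

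As $\varepsilon\to0$, the contribution of the classes tends to the left side of (2). So (2) holds.

**A circuit for the curve.** Circuits approximate every continuous $F:[0,1]\to[0,1]$ uniformly. Indeed, for large $K$ and rationals $v_j\in[0,1]$ close to $F(j/K)$, use

$$\max_{0\le j\le K}\min\Big\{v_j,\ 1-\min\big\{1,K(|t-j/K|-1/K)^+\big\}\Big\}.$$

The second entry of the outer minimum equals 1 within distance $1/K$ of $j/K$, and 0 beyond distance $2/K$.

Scaling all capacities scales the path. We may thus assume $2\theta\le y_i(\alpha)\le1$ for a rational $\theta>0$. Let $\varepsilon<1$ be rational, and let $0<\gamma<\min\{\theta,\varepsilon\}$.

Extend the continuous map $t^*(\alpha)\mapsto y_i(\alpha)-\theta-\gamma/2$ to $[0,1]$ by constants, and approximate it within $\gamma/4$. By uniform continuity, we obtain $\delta>0$ and a circuit whose last layer consists of outputs $F_1,\dots,F_m$ with

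$$y_i(\alpha)-\gamma\le\theta+F_i(t)\le y_i(\alpha)\quad\text{whenever }|t-t^*(\alpha)|\le\delta.\tag{11}$$

For $j<L$, take $r_j=1$, and let $N_j$ decrease fast enough that (10) holds in these layers. Let $P$ be the sum of the multiplicities of all nodes before layer $L$. Write $r=r_L$.

The $m$ groups of layer $L$ are the classes, so $S=MN_L$. At the end we divide all capacities by $r$. Class $i$ then has rate $\theta+s_i$, and each of the $MP$ remaining users has rate at most $2/r$. We always take $r\ge2/\varepsilon$.

**Part 1.** Take $N_L=2P/(\varepsilon r)$. The remaining users have total rate at most $\varepsilon S$. Also $B_L=2Pr^{-\alpha}/\varepsilon$, so (10) holds throughout $[a,b]$ for large $r$. Lemma 2 and (11) finish the proof.

**Part 2, sufficiency.** Take $N_L=P/\varepsilon$, so that there are $\varepsilon S$ remaining users. For any fixed $\alpha_1>1$, a large $r$ makes (10) hold for all $\alpha\ge\alpha_1$ in $[a,b]$. If $a>1$, take $\alpha_1=a$, and we are done.

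Suppose $a\le1$, and take $\alpha_1=1+\gamma$. Let $\mathcal C$ be the set of nonnegative vectors lying below some point of the convex hull of the curve. This compact convex set is an intersection of the orthant with half-spaces having nonnegative integer normals. By compactness, finitely many of them define a set $\mathcal C'\supseteq\mathcal C$ whose points all lie within γ of $\mathcal C$.

Add to (9) the requirement that the vector of class rates lies in $\mathcal C'$. Convert these constraints into links as before, enlarging $M$ if necessary.

For $\alpha\ge1+\gamma$, the optimum without the new constraints has class rates below $\mathbf y(\alpha)$, by (11). It satisfies the new constraints, so it remains optimal.

For $\alpha\le1+\gamma$, apply Lemma 2 to the circuit with its last layer deleted. Extend the resulting optimum by the class rates $\theta+F_i(t)$. By (11), this is feasible for the full system. It also gives the earlier layers the greatest utility they can have. The class rates $\mathbf v\in\mathcal C'$ of the full optimum must therefore satisfy

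$$\sum_iU_\alpha(v_i)\ge\sum_iU_\alpha\big(y_i(\alpha)-\gamma\big).\tag{12}$$

We claim that this forces $\|\mathbf v-\mathbf y(\alpha)\|_\infty\le\varepsilon$ for all such α once γ is small. Otherwise, pass to a convergent sequence of counterexamples with $\gamma\to0$. Since $U_\alpha(v)$ is jointly continuous with values in $[-\infty,\infty)$, the limit gives $\alpha\le1$ and $\mathbf v\in\mathcal C$ with

$$\mathbf v\ne\mathbf y(\alpha),\qquad\sum_iU_\alpha(v_i)\ge\sum_iU_\alpha(y_i(\alpha)).$$

But (2) extends from the points $\mathbf y(\alpha')$ to all of $\mathcal C$. By strict concavity, $\mathbf y(\alpha)$ is the unique maximizer on $\mathcal C$. This is a contradiction. ∎

### F. Proof of Corollary 3

Choose $m>1/\min J$. Jain's index of $(1,s,\dots,s)\in\mathbb R^m$ increases strictly from $1/m$ to 1 as $s$ runs over $[0,1]$. Hence there is a continuous positive curve $\mathbf y$ with throughput τ and Jain's index $J$.

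In the networks of Theorem 3, the sums $S^{-1}\sum x_i$ and $S^{-1}\sum x_i^2$ converge uniformly to those of $\mathbf y$. Thus $n/(mS)$ times Jain's index converges uniformly to $J$. If $a>1$, we can arrange that $n/(mS)\to1$. Dividing all capacities by $S$ gives the required throughput. ∎

### G. Proof of Theorem 4

**Upper bounds.** Let $\bar{\mathbf x}=\mathbf x/T$. For $\alpha\le1$,

$$\sum_i\frac{\bar x_i^2}{w_i}=\Big(\sum_i\bar x_i^{1+\alpha}\Big)\Big(\sum_i\bar x_i^{1-\alpha}\Big)\le n^\alpha.$$

Cauchy–Schwarz and (3) give

$$\frac{\|\mathbf x'\|_1}{T}=\sum_i\bar x_i|z_i|\le\frac{n^{\alpha/2}\sigma}{\alpha}.\tag{13}$$

By (5), $\int_a^b(1-\alpha)\sigma^2\,d\alpha\le\ln n$. For $b<1$, another application of Cauchy–Schwarz gives $\int_a^b\sigma\,d\alpha\le\sqrt{\ln n\cdot\ln\frac1{1-b}}$. This proves the upper bound in part 1.

For $b=1$, let $\chi=e^H\in[1,n]$, and let $\langle\chi\rangle$ be its distance to the nearest integer. The variable $Y_i=-\ln w_i-H$ has mean zero and variance $p^2\sigma^2$. With $I=\{i:|Y_i|\le1\}$,

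$$\frac{|I|}{\chi}-1=\mathbb E\big[(e^Y-1-Y)\mathbf 1_I\big]-\mathbb E\big[(1+Y)\mathbf 1_{I^c}\big].$$

The right side has absolute value at most $2\,\mathbb EY^2$. So $\langle\chi\rangle\le2\chi p^2\sigma^2$, and (5) gives

$$\frac{\chi'}{\chi}\ge\sigma\cdot p\sigma\ge\sigma\sqrt{\frac{\langle\chi\rangle}{2\chi}}.$$

On the set where χ is an integer, $\chi'=0$ almost everywhere, and then $\sigma=0$ by (5). Since χ is monotone and Lipschitz, a change of variables yields

$$\int_a^1\sigma\,d\alpha\le\int_1^n\sqrt{\frac2{\chi\langle\chi\rangle}}\,d\chi\le4\sum_{k=1}^{n-1}k^{-1/2}\le8\sqrt n.$$

With (13), this gives $\Lambda\le8n/a$.

**A zigzag circuit.** For even $K$, let $Z_K(s)$ be the distance from $Ks$ to the nearest even integer. On $[0,1]$,

$$Z_K(s)=\sum_{\substack{0\le i<K\\ i\text{ even}}}(R_i-R_{i+1}),\qquad R_i=\min\{1,K(s-i/K)^+\}.$$

It is computed in eight steps:

1. Form $1-s$ and the constants $i/K$ for $0\le i<K$.
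2. Form all the values $(1-s)\oplus(i/K)$.
3. Negate them.
4. Multiply by $K$ and truncate, obtaining the $R_i$.
5. Negate $R_i$ for even $i$, and copy it for odd $i$.
6. Form $(1-R_i)\oplus R_{i+1}$ for even $i$.
7. Negate these values.
8. Add them.

The width is $K+1$. Steps 2 and 4 each contain one layer of load $K$, and all other loads are 1. The $k$-fold iterate of $Z_K$ is $Z_{K^k}$.

On whichever interval $[a,b]$ we work, put $\delta=\frac12\min\{t^*(a),\,t^*(b)-t^*(a)\}$. If (10) holds throughout that interval, Lemma 2 shows that

$$t(\alpha)\in[\delta,\tfrac12],\qquad t(a)\le t^*(a),\qquad t(b)\ge t^*(a)+\delta.\tag{14}$$

Consider the first times at which the continuous function $t(\alpha)$ reaches successive multiples of $K^{-k}$. At these times $Z_{K^k}(t(\alpha))$ alternates between 0 and 1, and it does so at least $\delta K^k-2$ times.

**Lower bound for $b\le1$.** Fix $a'\in[a,b)$ and work on $[a',b]$, with $\theta=1/10$. Use the circuit for the $k$-fold iterate, so that $L=16k$. Put $E_j=2$ for $j<L$ and $E_L=100(K+1)$. Choose

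$$\rho_j=\big\lceil(E_jQ_j/\eta)^{1/a'}\big\rceil,\qquad r_j=\rho_jr_{j-1},\qquad N_j=\frac{E_j}{\rho_j}N_{j-1},\qquad N_0=\prod_{j=1}^L\rho_j.$$

The $N_j$ are integers, and $B_j/B_{j-1}=E_j\rho_j^{-\alpha}\le\eta/Q_j$. So Lemma 2 applies.

The product $N_jr_j$ grows by the factor $E_j$ at layer $j$. The earlier layers thus carry a total rate of at most $0.04\,MN_Lr_L$. If $s$ is the output, then

$$s+0.1\le\frac{T}{MN_Lr_L}\le s+0.14.$$

Each alternation changes $T$ by more than a factor 2, so $\Lambda\ge(\delta K^k-2)\ln2$.

The integer $M$ depends only on $K$ and on the ratios between scales at most two layers apart. It is therefore bounded independently of $k$, as is $\rho_L$. The $N_j$ decrease geometrically, and the product of all loads is $K^{2k}$. Hence the number of users is at most $C_K(CK^{2/a'})^k$. Here $C_K$ is independent of $k$, and $C=(2(2/\eta)^{1/a'})^{16}$ is independent of both $k$ and $K$. It follows that

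$$\liminf_{n\to\infty}\frac{\ln\Lambda_n}{\ln n}\ge\frac{\ln K}{\ln C+(2/a')\ln K}.$$

Letting $K\to\infty$ and then $a'\to b$ gives the exponent $b/2$.

Part 3 follows from the exponential examples for throughput constructed next. ∎

### H. Proofs of Theorems 5 and 6

We first show how to make the output of a circuit visible in a given measure.

**Lemma 3.** Suppose that $a>1$ and φ is $T$ or $|f_\beta|$ with $\beta\ne1$, or that $b<1$ and $\varphi=|f_\beta|$ with $\beta>1$. Fix $A>1$. Consider a circuit with $L$ layers, width $W\ge2$ and one output $s$, in which $\sum_hk_{gh}\le2$ for every gate.

There is a network with $LW^{O(1)}$ users and links that evaluates the circuit on an input satisfying (14), and there is a number $V>0$, with the following property. For one of the two values $s\in\{0,1\}$ we always have $\varphi\le V$, and for the other we always have $\varphi\ge AV$. Which value is which does not depend on the circuit. For fixed rational $a,b,\beta$, the network and $V$ are computable in polynomial time.

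*Proof.* Append a step that outputs the constant 1 and $m-1$ copies of $s$, and let $L$ now denote the new last layer. Take $N_j=1$ and $r_j=\rho^j$. Here $\rho=D$ if $a>1$ and $\rho=1/D$ if $b<1$, for an integer $D$. We will choose $m\ge2$, then $\theta\le1/m$, and then $D$.

We have $B_j/B_{j-1}=D^{-|1-\alpha|}$, and all loads are at most $2W+m$. So (10) holds for some $D$ polynomial in $W$. We may take $M=2D^2$. Each constraint involves at most three groups, which gives the size bound.

The last layer has rates $\rho^L\mathbf Y$, where $\mathbf Y=(1+\theta,\theta+s,\dots,\theta+s)$. For fixed $q\ne0$, put $\Sigma_q=M^{-1}\sum_ix_i^q$. Summing a geometric series over the layers gives

$$\Sigma_q=\big(1+O(WD^{-|q|})\big)\times\begin{cases}\rho^{Lq}\sum_iY_i^q,&\rho^q>1,\\ t^q+2(1-t)^q,&\rho^q<1.\end{cases}$$

The implied constant is independent of $L$ and $W$. Enlarge $D$, still polynomially in $W$, so that the first factor lies in $[1,2]$ for the finitely many $q$ that we use.

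Now $T=M\Sigma_1$ and $|f_\beta|=M(\Sigma_{1-\beta}/\Sigma_1^{1-\beta})^{1/\beta}$. Below, ≍ denotes equality up to factors depending only on $a$, $b$ and β.

- If $a>1$, then $T\asymp M\rho^L\sum_iY_i$. For $\beta>1$, also $|f_\beta|\asymp M(\rho^L\sum_iY_i)^{(\beta-1)/\beta}$. The sum is at most 2 when $s=0$, and at least $m$ when $s=1$.
- If $a>1$, $\beta<1$ and $\beta\ne0$, then $f_\beta\asymp Mf_\beta(\mathbf Y)$. Here $f_\beta(\mathbf Y)=m$ when $s=1$, and $f_\beta(\mathbf Y)\le2$ when $s=0$ and θ is small. The case $\beta=0$ follows from $f_{-1}\le f_0\le f_{1/2}$, the monotonicity of Rényi entropy in its order.
- If $b<1$ and $\beta>1$, then $|f_\beta|\asymp M\rho^{L(1-\beta)/\beta}(\sum_iY_i^{1-\beta})^{1/\beta}$. The sum is at least $\theta^{1-\beta}$ when $s=0$, and at most $m$ when $s=1$.

In each case, taking $m$ large and then θ small gives a gap of more than $4A$. The displayed expressions can be evaluated within a factor 2 in polynomial time, which yields $V$. ∎

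**Exponentially many swings.** If $b>1$, pass to a subinterval above 1. If $b\le1$ and $\beta>1$, pass to a subinterval below 1. Apply Lemma 3 to the $k$-fold iterate of $Z_2$, which has width 3. The network has $O(k)$ users, and φ swings at least $\delta2^k-2$ times. This proves the lower bounds in Theorem 5. Taking $\varphi=T$ also proves part 3 of Theorem 4.

**NP-hardness.** Take a 3-SAT formula. Choose a constant $k_0$ with $2^{1-k_0}\le\delta$, and compute

$$v_1=Z_{2^{k_0}}(t),\qquad v_{j+1}=Z_4(v_j)$$

by iterating $Z_2$, with one value $v_j$ for each variable. By (14), $v_1$ takes every value in $[0,1]$ as α varies. The map $Z_4$ sends each of $[0,\frac14]$ and $[\frac34,1]$ onto $[0,1]$. So for every truth assignment, some α gives $v_j\ge\frac34$ for all true variables and $v_j\le\frac14$ for all false ones.

Give the positive and negative literals of variable $j$ the values

$$\min\{1,4(v_j-\tfrac12)^+\}\quad\text{and}\quad\min\{1,4(\tfrac12-v_j)^+\},$$

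multiplying by 4 through two doublings. Let $s$ be the minimum, over clauses, of the largest literal value in the clause. This circuit has polynomial size and meets the hypothesis of Lemma 3.

If the formula is satisfiable, then $s=1$ for some α. If $s>0$ for some α, then setting variable $j$ true exactly when $v_j>\frac12$ satisfies the formula. Hence $s\equiv0$ for an unsatisfiable formula.

Negate the output if necessary, so that the value reached only by satisfiable formulas is the one with larger $T$ or $f_\beta$. By Lemma 3, the optimal values in the two cases lie on opposite sides of a known gap of factor $A$. Since $A$ is arbitrary, part 2 of Theorem 6 follows.

**Polynomially many swings.** Let $b\le1$ and $q=1-\beta>0$. Consider two probability vectors at $\ell_1$ distance Δ. Their sums of $q$-th powers differ by at most $n\max\{1,q\}\Delta^{\min\{1,q\}}$, and each sum is at least $\min\{1,n^{1-q}\}$. For $\beta=0$, use instead that $-v\ln v$ is $\frac12$-Hölder on $[0,1]$. In all cases, for $n\ge2$, their values of $\ln f_\beta$ differ by at most

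$$n^{C}\Delta^{c},\tag{15}$$

where $C,c>0$ depend only on β.

Each swing of $f_\beta$ therefore moves $\mathbf x/T$ by at least $n^{-O(1)}$. By part 2 of Theorem 4, the total variation of $\mathbf x/T$ is at most $16n/a$, and that of $\ln T$ is at most $8n/a$. This completes the proof of Theorem 5.

**The approximation scheme.** Let $\Gamma=c_{\max}/c_{\min}$. The vector with all entries $c_{\min}/n$ is feasible. For $\alpha\le1$, (1) therefore gives

$$\frac{c_{\min}}n\,x_i^{-\alpha}\le\sum_jx_j^{1-\alpha}\le n\,c_{\max}^{1-\alpha}.$$

Thus $c_{\max}(n^2\Gamma)^{-1/a}\le x_i\le c_{\max}$, and $\sigma\le a^{-1}\ln(n^2\Gamma)$.

By (13), both $\ln T$ and $\mathbf x/T$ are Lipschitz in α, with constants polynomial in the input length. By (15), a uniform grid of size polynomial in the input length and $1/\varepsilon$ contains a point whose objective value is within a factor $1-\varepsilon/2$ of the optimum.

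At each grid point, the utility is strongly concave on the box above. Its concavity modulus and its gradient bound have polynomial bit length. The ellipsoid method maximizes such an explicitly given concave function over a rational polytope to additive error $2^{-k}$, in time polynomial in the input length and $k$ [17]. Strong concavity converts this into an approximation of $\mathbf x(\alpha)$.

Since $T\ge c_{\min}$, estimate (15) then gives the objective value within a factor $1\pm\varepsilon/8$ in polynomial time. Returning the best grid point proves part 1 of Theorem 6. ∎

## References

[1] T. Lan, D. Kao, M. Chiang and A. Sabharwal, "An axiomatic theory of fairness in network resource allocation," *Proc. IEEE INFOCOM*, 2010; arXiv:0906.0557.

[2] F. P. Kelly, "Charging and rate control for elastic traffic," *European Trans. Telecommunications*, vol. 8, 1997.

[3] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, 2000.

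[4] R. Jain, D. Chiu and W. Hawe, "A quantitative measure of fairness and discrimination for resource allocation in shared computer systems," DEC Report TR-301, 1984.

[5] A. Tang, J. Wang and S. H. Low, "Counter-intuitive throughput behaviors in networks under end-to-end control," *IEEE/ACM Trans. Networking*, vol. 14, 2006.

[6] A. B. Sediq, R. H. Gohary, R. Schoenen and H. Yanikomeroglu, "Optimal tradeoff between sum-rate efficiency and Jain's fairness index in resource allocation," *IEEE Trans. Wireless Communications*, vol. 12, 2013.

[7] D. Bertsimas, V. F. Farias and N. Trichakis, "On the efficiency-fairness trade-off," *Management Science*, vol. 58, 2012.

[8] T. Li, M. Sanjabi, A. Beirami and V. Smith, "Fair resource allocation in federated learning," *Proc. ICLR*, 2020; arXiv:1905.10497.

[9] C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe and S. Gupta, "Navigating the social welfare frontier: Portfolios for multi-objective reinforcement learning," *Proc. ICML*, 2025; arXiv:2502.09724.

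[10] G. Debreu, "Excess demand functions," *J. Mathematical Economics*, vol. 1, 1974.

[11] B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Computational Geometry*, vol. 3, 2012.

[12] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *Proc. ICML*, 2012.

[13] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *Proc. SODA*, 2015.

[14] C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, "The complexity of computing a Nash equilibrium," *SIAM J. Computing*, vol. 39, 2009.

[15] R. McNaughton, "A theorem about infinite-valued sentential logic," *J. Symbolic Logic*, vol. 16, 1951.

[16] M. Telgarsky, "Benefits of depth in neural networks," *Proc. COLT*, 2016.

[17] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
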